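# Sequential anomaly identification for time-averaged laws: error control for arbitrary sources and optimality for mixing, nearly Markov sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data sources are monitored under a sampling budget, and the anomalous ones must be identified quickly with both familywise error probabilities under control. The first-order theory for nonparametric hypotheses assumes independent sources with iid observations. We remove this assumption from the error constraints. The sources take values in a compact metric space and may be dependent, nonstationary, and reactive to past sampling decisions. The hypotheses are closed sets of laws and refer to the time average of the conditional laws up to stopping. We construct one policy that controls both error probabilities for all such sources. For independent iid sources it attains the lower bound of the iid model, so this protection is free to first order. If the hypotheses also satisfy an interior condition, we determine the optimal expected stopping time, to first order, for every stationary source that is separated by the hypotheses, mixes fast enough, and is nearly Markov. This covers hidden Markov models with a finite, irreducible, aperiodic hidden chain and arbitrary emissions. The same policy attains the optimum without knowing the law of the source. The optimal time can be smaller than the iid one by an arbitrary factor. Finally, for independent iid sources under the interior condition and a binding budget, every optimal policy must sample at random with asymptotically constant probabilities.

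## I. Introduction

Network traffic is bursty, spectrum occupancy persists over time, and an intruder may notice when a link is being probed. A monitor that can observe only some of its sources must therefore worry that the observed instants do not represent the unobserved ones. Error guarantees derived under an iid model do not address this.

Chernoff [2] initiated the asymptotic theory of sequential tests with a choice of experiment. For anomaly identification with simple hypotheses, both randomized sampling rules [4] and deterministic or ordering rules [3], [5] are first-order optimal. Tsopelakos, Fellouris and Milenkovic [1] extended the theory to compact nonparametric classes of densities, and proposed non-iid observations as a direction for future work. Degenne and Serré [6] determined the optimal constant for general dominated iid models. Optimality results with temporal dependence, such as [7], [8], specify a Markov model under every hypothesis, and their error guarantees rely on that model.

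A different line of work drops the model and makes inference about a running average. Howard et al. [9] gave confidence sequences for the average of conditional means. Waudby-Smith et al. [10] and Fiez et al. [11] used inverse probability weighting for such averages when only part of the data is seen. Zierahn et al. [12] studied best-arm identification under a common adversarial shift. With a fixed budget, Abbasi-Yadkori et al. [13] showed that no learner is optimal for both stochastic and adversarial data. To our knowledge, the optimal first-order stopping time of a sampling-constrained policy that is valid for all sources has not been determined.

In this work we require error control for every source model, and ask how fast such a policy can be under the true one. We obtain three results.

1. *Validity for all sources is free.* For closed, disjoint classes of marginal laws with finite information numbers, our policy attains the lower bound of [1] when the sources are independent and iid (Corollary 1). The moment and envelope conditions of [1] are not needed.
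2. *One policy is optimal under unknown dependence.* Suppose the hypotheses are thick and the source is stationary, separated, mixing and nearly Markov, as defined in Section II. Then the optimal time is given by a variational formula, and the same policy attains it (Theorems 1 and 3).
3. *Randomization is necessary.* For independent iid sources, thick marginal hypotheses and a binding budget, every optimal policy has, to first order, the sampling probabilities of the probabilistic rule of [1] (Theorem 4).

The main difficulty is the lower bound. The least favorable alternative imitates the true source when it is likely to be watched and compensates when it is not. Its best behavior depends on the whole future of the sampling rule. We show that finitely many nonanticipating alternatives suffice for all possible futures.

Section II formulates the problem, Section III recalls the iid theory, and Section IV gives an example. Section V contains the lower bound, Section VI the policy, and Section VII its optimality. Section VIII treats randomization and Section IX concludes. The longer proofs are in the appendices.

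We write $[M]:=\{1,\dots,M\}$ and $g\psi:=\int\psi\,dg$. The supremum norm is $\|\cdot\|$, total variation distance is $d_{TV}$, and Kullback–Leibler divergence is $D$. We write $x\sim y$, $x\lesssim y$ and $x\gtrsim y$ when $\lim x/y=1$, $\limsup x/y\le1$ and $\liminf x/y\ge1$, respectively.

## II. Problem formulation

Let $\mathbb S$ be a compact metric space; real data are covered by $\mathbb S=[-\infty,\infty]$. At time $n$ the $M$ sources produce $X(n)\in\mathbb X:=\mathbb S^M$, and we observe the coordinates in a set $R(n)\subseteq[M]$. Let $\mathcal P$ be the compact space of laws on $\mathbb X$ with the weak topology. The marginal of $g\in\mathcal P$ on $S\subseteq[M]$ is $g^S$.

A *source model* $\mathsf P$ is any sequence of Borel kernels $g_n$ that give the law of $X(n)$ in terms of the entire past $(X(t),R(t))_{t<n}$. It is *nonreactive* if the kernels do not depend on the $R(t)$.

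The observed history $H_n$ consists of the sampled sets and sampled values up to time $n$. A *sampling rule* is a sequence of probability vectors $c_n=c_n(H_{n-1})$ on the subsets of $[M]$. Given the past, $R(n)$ and $X(n)$ are drawn independently from $c_n$ and $g_n$. We set $c_{i,n}:=\sum_{S\ni i}c_n(S)$. A *policy* consists of a sampling rule, a stopping time $T\ge1$, and a set $\Delta$ of sources declared anomalous. Both $T$ and $\Delta$ are based on the observed history and may be randomized.

The hypotheses concern the *time-averaged law*
$$\bar g_n:=\frac1n\sum_{t=1}^n g_t .$$
For iid data this is the common law. In general it describes the whole monitoring period, including the unobserved values. For each $i$ we are given nonempty closed sets $\Psi_i^0,\Psi_i^1\subseteq\mathcal P$, on which source $i$ is regular and anomalous, respectively.

*Error constraints:* for **every** source model,
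$$\begin{aligned}
\mathsf P(T<\infty,\ \bar g_T\in\Psi_i^0\text{ for some }i\in\Delta)&\le\alpha,\\
\mathsf P(T<\infty,\ \bar g_T\in\Psi_i^1\text{ for some }i\notin\Delta)&\le\beta .
\end{aligned}\tag{1}$$

*Sampling constraint:* for a given $K\in(0,M]$,
$$\sum_{n=1}^T|R(n)|\le KT\quad\text{on }\{T<\infty\}.\tag{2}$$
This pathwise constraint implies the constraint in expectation used in [1].

Let $\mathcal C(\alpha,\beta,K)$ be the class of policies that satisfy (1) and (2), and let $\mathcal J_{\mathsf P}:=\inf\mathsf E[T]$ over this class. Limits are taken as
$$L:=|\log\beta|\to\infty,\qquad|\log\alpha|\sim rL,\qquad r\in(0,\infty).$$

A closed set $\Psi$ is *thick* if, for all $g\in\Psi$ and $\epsilon>0$, there are $\eta\in(0,\epsilon]$ and $h\in\mathcal P$ such that $(1-\eta)g+\eta h$ is interior to $\Psi$. The hypotheses are thick if all $2M$ sets are. Closed convex sets with nonempty interior are thick, as are their finite unions. This covers thresholds on, and comparisons between, means of bounded data. Any closed class of marginals also becomes thick when enlarged by an arbitrarily small Wasserstein radius. Thickness is used only for converse results.

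We evaluate policies under nonreactive stationary models, extended to negative times. Let $f$ be the law of $X(1)$. We use the following assumptions.

(i) *Separation:* $f\notin\Psi_i^0\cap\Psi_i^1$ for every $i$.

(ii) *Mixing:* the strong mixing coefficients satisfy $\sum_n n\,\mathrm{mix}(n)<\infty$.

(iii) *Near-Markov property:* as $m\to\infty$,
$$\delta(m):=\sup_N\mathsf E\,d_{TV}\Big(\mathrm{Law}\big(X_{1:N}\mid X_{-\infty:0}\big),\ \mathrm{Law}\big(X_{1:N}\mid X_{1-m:0}\big)\Big)\to0,$$
where $X_{s:t}:=(X(s),\dots,X(t))$.

Geometrically ergodic Markov chains of any finite order satisfy (ii) and (iii). So do hidden Markov models with a finite, irreducible, aperiodic hidden chain and arbitrary emission laws. For these, $\delta(m)$ is at most the expected distance between the two posterior laws of the hidden state at time 0, which vanishes by martingale convergence. Dependence across sources is unrestricted.

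## III. Background results

We speak of *marginal hypotheses* when $\Psi_i^k=\{g:g^{\{i\}}\in\Phi_i^k\}$ for disjoint, weakly closed classes $\Phi_i^0,\Phi_i^1$ of laws on $\mathbb S$. Classes of densities that are compact in $L^1$, as in [1], are weakly closed.

In this setting we assume that each marginal $f_i$ lies in one of its two classes, and we let $A:=\{i:f_i\in\Phi_i^1\}$. Let $I_i$ be the minimum of $D(f_i,\cdot)$ over the class that does not contain $f_i$. It is positive, and we assume it is finite. Set $r_i:=r$ for $i\in A$ and $r_i:=1$ otherwise, and define
$$\frac1{\rho_0}:=\max\Big\{\frac1K\sum_{i}\frac{r_i}{I_i},\ \max_i\frac{r_i}{I_i}\Big\},\qquad c_i^*:=\frac{\rho_0r_i}{I_i}.\tag{3}$$
Thus $\rho_0$ is the maximum of $\min_i c_iI_i/r_i$ over $c\in[0,1]^M$ with $\sum_ic_i\le K$.

For independent iid sources, policies that control the errors within the iid model and satisfy the sampling constraint in expectation have $\mathsf E[T]\gtrsim L/\rho_0$ [1, Section V]. Under further regularity conditions, [1] attains this bound by sampling source $i$ with an estimate of the probability $c_i^*$. Our constraints are stronger, so this lower bound also applies to $\mathcal J_{\mathsf P}$.

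## IV. An illustrative example

Let the sources be independent stationary chains on $\{0,1\}$, each changing state with probability $p\in(0,1/2]$ at every step. A source is anomalous if its time-averaged mean is at least $1/2$, and regular if it is at most $\xi/2$, where $\xi\in(0,1)$. Let $r=1$ and $K=\kappa M$ with $\kappa\le1/2$.

**Proposition 1.** *For $p=1/2$, which is the iid case,*
$$\lim_{L\to\infty}\frac{\mathcal J_{\mathsf P}}L=\frac{2}{\kappa\,|\log(\xi(2-\xi))|}.$$
*In contrast,*
$$\lim_{p\downarrow0}\lim_{L\to\infty}\frac{\mathcal J_{\mathsf P}}L=\frac1{\kappa\,|\log\xi|}.$$

The proof is in Appendix D. The ratio of the first value to the second tends to infinity as $\xi\uparrow1$, although the marginal laws are the same. When a source is predictable, its conditional mean is close to its realized value, and a lower time-averaged mean is easy to refute.

The optimal allocation changes too. It concentrates on the sources believed to be in state 1, since only these can be hiding a lower mean. In the formula of the next section, rules that ignore the observed values reach at most half of the limiting rate.

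## V. Universal asymptotic lower bound

### A. The information of a sampling rule

For $F,g\in\mathcal P$, a probability vector $c$ on subsets, and $\psi\in C(\mathbb X)$, let
$$D_c(F,g):=\sum_Sc(S)D(F^S,g^S),\qquad V_\psi(F,c):=\min_{g\in\mathcal P}\{D_c(F,g)+g\psi\}.$$
The function $\psi$ is a Lagrange multiplier for the constraint on the time-averaged law. Note that $|V_\psi|\le\|\psi\|$.

A *score* is a family $\theta=(\theta_S)_{S\subseteq[M]}$ of continuous functions, where $\theta_S$ depends only on the coordinates in $S$. Fix a countable dense set $\Theta$ of scores that contains 0, and let $\Theta_Q$ consist of those bounded by $Q$. Define
$$\chi_\psi(c,\theta):=\max_{x\in\mathbb X}\Big\{\sum_Sc(S)e^{\theta_S(x)}-1-\psi(x)\Big\}.$$
The following duality is in the spirit of Honda and Takemura [14]. It is proved in Appendix A.

**Lemma 1.** *We have*
$$V_\psi(F,c)=\sup_\theta\Big\{\sum_Sc(S)F\theta_S-\chi_\psi(c,\theta)\Big\}.\tag{4}$$
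*For each $\psi$ and $\epsilon>0$ there are $Q$ and a Borel map $(F,c)\mapsto\theta\in\Theta_Q$ that attains (4) to within $\epsilon$. Moreover, for all $g\in\mathcal P$,*
$$\sup_\psi\{V_\psi(F,c)-g\psi\}\ge D_c(F,g).\tag{5}$$

For a nonreactive $\mathsf P$, let $F_t$ be the conditional law of $X(t)$ given $H_{t-1}$, chosen as a Borel function of the history. Set
$$\hat v_n(\psi):=\frac1n\sum_{t=1}^nV_\psi(F_t,c_t).$$
A *block rule* $\pi$ is a sampling rule with a finite horizon $m$. Its profile and its sampling frequency are
$$v_\pi:=\mathsf E[\hat v_m],\qquad\kappa_\pi:=\frac1m\sum_{t\le m}\mathsf E|R(t)|.$$
For $\mathcal H\subseteq C(\mathbb X)$ and a real function $v$ on $\mathcal H$, let
$$\mathcal I_{\mathcal H}(v,\Psi):=\min_{g\in\Psi}\sup_{\psi\in\mathcal H}\{v(\psi)-g\psi\},\qquad
\Gamma_{\mathcal H}(v):=\min_i\max\Big\{\frac{\mathcal I_{\mathcal H}(v,\Psi_i^0)}r,\ \mathcal I_{\mathcal H}(v,\Psi_i^1)\Big\}.$$
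We omit the subscript when $\mathcal H=C(\mathbb X)$. The map $\Gamma_{\mathcal H}$ is nondecreasing in $v$ and in $\mathcal H$. For finite $\mathcal H$ it is Lipschitz in $v$ with constant $\bar r:=\max\{1,1/r\}$. The optimal rate will be
$$\boxed{\ \rho(\mathsf P):=\sup\{\Gamma(v_\pi):\ \pi\text{ a block rule with }\kappa_\pi<K\}.\ }\tag{6}$$

By the definition of $V_\psi$, any laws $h_1,\dots,h_n$ with average $\bar h_n$ satisfy
$$\hat v_n(\psi)-\bar h_n\psi\le\frac1n\sum_{t\le n}D_{c_t}(F_t,h_t)\quad\text{for all }\psi.\tag{7}$$
So the right side bounds $\mathcal I(\hat v_n,\Psi)$ if $\bar h_n\in\Psi$. For a block rule of horizon $n$, its expectation bounds $\mathcal I(v_\pi,\Psi)$ if $\mathsf E\bar h_n\in\Psi$.

### B. The lower bound

**Theorem 1.** *Suppose the hypotheses are thick and $\mathsf P$ is stationary and satisfies (i)–(iii). Then $0<\rho(\mathsf P)<\infty$, and for every $\tau<1/\rho(\mathsf P)$,*
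$$\sup_{\mathcal C(\alpha,\beta,K)}\mathsf P(T\le\tau L)\to0 .$$
*In particular, $\mathcal J_{\mathsf P}\gtrsim L/\rho(\mathsf P)$.*

The first ingredient is deterministic and is proved in Appendix B.

**Lemma 2.** *Let $\Psi$ be nonempty and thick, and let $\epsilon>0$. There are a finite $\mathcal H\subset C(\mathbb X)$, a number $\eta>0$, and finitely many Borel maps $\gamma(F,c)\in\mathcal P$ with $\gamma(F,c)\ge\eta F$, with the following property. For every $n$ and every sequence $(F_t,c_t)_{t\le n}$, one of these maps satisfies*
$$\frac1n\sum_{t\le n}\gamma(F_t,c_t)\in\Psi,\qquad\frac1n\sum_{t\le n}D_{c_t}\big(F_t,\gamma(F_t,c_t)\big)\le\mathcal I_{\mathcal H}(\hat v_n,\Psi)+\epsilon.\tag{8}$$

It follows that a valid policy must collect enough information along its realized path.

**Proposition 2.** *Suppose the hypotheses are thick, and let $\epsilon\in(0,1)$. There is a finite $\mathcal H$ such that, for every nonreactive $\mathsf P$, every $C>0$ and every $i$, uniformly over $\mathcal C(\alpha,\beta,K)$,*
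$$\mathsf P\Big(T\le CL,\ i\in\Delta,\ T\big[\mathcal I_{\mathcal H}(\hat v_T,\Psi_i^0)+\epsilon\big]\le(1-\epsilon)|\log\alpha|\Big)\to0 .$$
*The same holds with $i\notin\Delta$, $\Psi_i^1$ and $\beta$.*

*Proof.* Let $\mathcal H$ be the union of the $2M$ sets given by Lemma 2. Fix one of the maps $\gamma$ for $\Psi_i^0$. The kernels $g_t:=\gamma(F_t,c_t)$ are functions of $H_{t-1}$, so they define a source model $\mathsf P_\gamma$.

The log-likelihood ratio of the observed history under $\mathsf P$ against $\mathsf P_\gamma$ has increments
$$\lambda_t:=\log\frac{dF_t^{R(t)}}{dg_t^{R(t)}}(X(t)).$$
Under $\mathsf P$, their conditional means are $D_{c_t}(F_t,g_t)$. Since $\lambda_t\le\log(1/\eta)$ and $\mathsf E[e^{-\lambda_t}\mid H_{t-1}]\le1$, their second moments are at most $\log^2\eta+1$. By Doob's inequality, outside an event of probability $O(1/L)$,
$$\sum_{t\le n}\lambda_t\le\sum_{t\le n}D_{c_t}(F_t,g_t)+\tfrac\epsilon2|\log\alpha|\quad\text{for all }n\le CL .$$

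Discard these finitely many exceptional events. By (8), what remains of the event in the proposition lies in the union over $\gamma$ of
$$E_\gamma:=\Big\{T\le CL,\ i\in\Delta,\ \frac1T\sum_{t\le T}\gamma(F_t,c_t)\in\Psi_i^0,\ \sum_{t\le T}\lambda_t\le(1-\tfrac\epsilon2)|\log\alpha|\Big\}.$$
Under $\mathsf P_\gamma$ this event is a false alarm. A change of measure and (1) give
$$\mathsf P(E_\gamma)\le\alpha^{-(1-\epsilon/2)}\mathsf P_\gamma(E_\gamma)\le\alpha^{\epsilon/2}.$$
The second claim is proved in the same way. ∎

The second ingredient, proved in Appendix C, says that no sampling rule beats the rate (6) with nonvanishing probability.

**Lemma 3.** *Let $\mathsf P$ be stationary and satisfy (ii) and (iii). Let $\mathcal H$ be finite and $C,\epsilon>0$. With probability tending to one, uniformly over sampling rules,*
$$n\,\Gamma_{\mathcal H}(\hat v_n)\le n\,\rho(\mathsf P)+\epsilon L$$
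*for all $n\le CL$ such that $\sum_{t\le n}|R(t)|\le Kn$.*

*Proof of Theorem 1.* Consider the one-step rule that observes all sources with probability $q\in(0,K/M)$ and none otherwise. By (5), it has $\mathcal I(v_\pi,\Psi)\ge q\min_{g\in\Psi}D(f,g)$. This is positive when $f\notin\Psi$, so (i) gives $\rho>0$.

Next take $h_t=(1-\eta)h+\eta F_t$ in (7), with $h$ interior to $\Psi$ and $\eta$ small. This gives $\mathcal I(v_\pi,\Psi)\le\log(1/\eta)$ for all $\pi$, so $\rho<\infty$.

Now apply Proposition 2 and Lemma 3 with $C=\tau$. Each $i$ is either in $\Delta$ or not. Hence on $\{T\le\tau L\}$, outside an event of vanishing probability,
$$(1-2\epsilon)L\le T\big[\Gamma_{\mathcal H}(\hat v_T)+\bar r\epsilon\big]\le(\tau\rho+\epsilon+\bar r\epsilon\tau)L .$$
Since $\tau\rho<1$, this is impossible for small $\epsilon$. ∎

## VI. A family of policies

### A. Plans

Let $\mathcal H$ be finite. A *strategy* of length $m$ is a block rule together with Borel choices of scores $\theta_t^\psi=\theta_t^\psi(H_{t-1})\in\Theta_Q$, for $\psi\in\mathcal H$ and some $Q$. At time $t$ it produces the observable vector
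$$z_t:=\big((z_t(\psi))_{\psi\in\mathcal H},\,-|R(t)|\big),\qquad z_t(\psi):=\theta^\psi_{t,R(t)}(X(t))-\chi_\psi(c_t,\theta_t^\psi).$$
For a strategy $\sigma$, we write $(u_\sigma,-\kappa_\sigma):=m^{-1}\sum_{t\le m}\mathsf E[z_t]$. By (4), $u_\sigma\le v_\pi$ on $\mathcal H$, where $\pi$ is its block rule. Hence
$$\Gamma_{\mathcal H}(u_\sigma)\le\rho(\mathsf P)\quad\text{whenever }\kappa_\sigma<K.\tag{9}$$

Fix a refining sequence of finite partitions of $\mathbb S$ that generates the Borel sets. A *plan* is a strategy with rational sampling probabilities whose choices depend on past values only through their cells in one of these partitions. For each $\mathcal H$ there are countably many plans. Fix also a countable dense set $\mathcal D\subset C(\mathbb X)$. The next lemma is proved in Appendix A.

**Lemma 4.** *(a) Fix any law of $X_{1:m}$ and any strategy of length $m$. Its vector $\sum_t\mathsf E[z_t]$ is a limit of the corresponding vectors of plans with the same $m$, $\mathcal H$ and $Q$.*

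*(b) If a block rule has $\kappa_\pi<K$ and $\Gamma(v_\pi)>\rho'$, then some plan of the same length, with $\mathcal H\subset\mathcal D$, has $\kappa_\sigma<K$ and $\Gamma_{\mathcal H}(u_\sigma)>\rho'$.*

### B. Sampling, stopping and decision rules

Enumerate the plans with $\mathcal H\subset\mathcal D$. The *size* of a plan is the largest of its index, its length, $|\mathcal H|$, $\max_{\psi\in\mathcal H}\|\psi\|$, and $\sup\|z_t\|$. For a plan $\sigma$ of length $m$, let $y_\sigma(x_{1:m})$ be the mean of $m^{-1}\sum_tz_t$ when the plan is run on the fixed data $x_{1:m}$. Set
$$B:=\max\{2,\lceil\log L\rceil\},\qquad\ell_j:=\lceil L/B^3\rceil B^{6j},$$
$$a_j:=|\log\beta|+\log(2^{j+1}B),\qquad b_j:=|\log\alpha|+\log(2^{j+1}B).$$

The policy selects a design from a short pilot sample, an idea that goes back to Kiefer and Sacks [15]; see also [6]. Nothing is sampled up to time $\ell_0$. Epoch $j\ge0$ occupies $(\ell_j,\ell_{j+1}]$ and proceeds as follows.

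1. Observe all sources during $(\ell_j,2\ell_j]$. For every plan of size at most $B$ and length $m\le\ell_j$, let $(\hat u_\sigma,-\hat\kappa_\sigma)$ be the average of $y_\sigma$ over the $\lfloor\ell_j/m\rfloor$ consecutive blocks of this pilot sample.

2. Among these plans, retain those with $\hat\kappa_\sigma\le K-3/B$, and select one that maximizes $\Gamma_{\mathcal H}(\hat u_\sigma)$. If there is none, stay idle for the rest of the epoch.

3. Run the selected plan repeatedly until the epoch ends, starting each block with an empty history. For $k\in\{0,1\}$, compute
$$\Lambda_i^k(n):=\min_{g\in\Psi_i^k}\max_{\psi\in\mathcal H}\Big\{\sum_{t=2\ell_j+1}^nz_t(\psi)-n\,g\psi\Big\}-2\ell_jB .$$

4. Stop at the first $n$ in step 3 at which $\sum_{t\le n}|R(t)|\le Kn$ and every $i$ satisfies $\Lambda_i^0(n)\ge b_j$ or $\Lambda_i^1(n)\ge a_j$. Declare $\Delta:=\{i:\Lambda_i^0(n)\ge b_j\}$.

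We denote the stopping time by $T^*$.

### C. Error control

**Theorem 2.** *For all nonempty closed hypotheses and all $\alpha,\beta\in(0,1)$, this policy belongs to $\mathcal C(\alpha,\beta,K)$.*

*Proof.* Step 4 enforces (2). Consider any source model and condition on the entire past. In step 3, the conditional independence of $R(t)$ and $X(t)$ gives, with $\chi=\chi_\psi(c_t,\theta_t^\psi)$,
$$\mathsf E\big[e^{z_t(\psi)}\mid\text{past}\big]=e^{-\chi}\,g_t\Big(\sum_Sc_t(S)e^{\theta^\psi_{t,S}}\Big)\le e^{-\chi}(1+\chi+g_t\psi)\le e^{g_t\psi}.$$
Thus, within epoch $j$, the exponential of
$$U_\psi(n):=\sum_{t=2\ell_j+1}^n\big(z_t(\psi)-g_t\psi\big)$$
is a supermartingale that starts at 1.

Suppose $\bar g_n\in\Psi_i^0$. Taking $g=\bar g_n$ in step 3 and using $|g_t\psi|\le B$ for $t\le2\ell_j$, we obtain $\Lambda_i^0(n)\le\max_\psi U_\psi(n)$. A false alarm in epoch $j$ therefore forces one of at most $B$ processes $U_\psi$ to reach $b_j$. By Ville's inequality, the probability of a false alarm is at most $\sum_jBe^{-b_j}=\alpha$. The argument for missed detections is the same. ∎

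## VII. Asymptotic optimality

**Theorem 3.** *If $\mathsf P$ is stationary and satisfies (i) and (ii), then $\mathsf E[T^*]\lesssim L/\rho(\mathsf P)$, where $\rho(\mathsf P)=\infty$ means $\mathsf E[T^*]=o(L)$. If, in addition, (iii) holds and the hypotheses are thick, then*
$$\mathsf E[T^*]\sim\mathcal J_{\mathsf P}\sim\frac{L}{\rho(\mathsf P)} .$$

*Proof.* By Theorems 1 and 2, it suffices to prove the upper bound. As before, (i) gives $\rho(\mathsf P)>0$. Fix $0<\rho'<\rho''<\rho(\mathsf P)$. By Lemma 4, some enumerated plan $\sigma^*$ has $\kappa_{\sigma^*}<K$ and $\Gamma_{\mathcal H}(u_{\sigma^*})>\rho''$. We let the sampling rule run forever. All statements below hold for large $L$, uniformly in $j$.

For a plan $\sigma$ of size at most $B$, let $n_{j,\sigma}$ be the first time, not before $B^3\ell_j/\rho'$, at which one of its blocks would end in epoch $j$. Then
$$2\ell_j<n_{j,\sigma}\le B^3\ell_j/\rho'+B\le\ell_{j+1}.$$
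Call epoch $j$ *good* if the following hold coordinatewise.

- Every estimate in step 1 is within $1/B$ of $(u_\sigma,-\kappa_\sigma)$.
- For the selected plan and $n=n_{j,\sigma}$, the sum $\sum_{t=2\ell_j+1}^nz_t$ is within $n/B$ of $(n-2\ell_j)(u_\sigma,-\kappa_\sigma)$.

*The policy stops by time $n=n_{j,\sigma}$ if epoch $j$ is good.* The plan $\sigma^*$ is retained in step 2. Hence the selected plan has $\Gamma_{\mathcal H}(u_\sigma)\ge\rho''-2\bar r/B$ and $\kappa_\sigma\le K-2/B$. Since $\ell_j/n\le\rho'/B^3$, the number of observations taken is at most
$$2M\ell_j+n(K-1/B)\le Kn .$$
Also,
$$\Lambda_i^k(n)/n\ge\mathcal I_{\mathcal H}(u_\sigma,\Psi_i^k)-1/B-4\rho'/B^2 .$$
Consequently, for every $i$,
$$\max\{\Lambda_i^0(n)/r,\ \Lambda_i^1(n)\}\ge n(\rho''-o(1))\ge LB^{6j}\,\frac{\rho''-o(1)}{\rho'}\ge\max\{b_j/r,\ a_j\}.$$

*Bad epochs are rare.* Consecutive blocks of $X$ form a stationary sequence whose mixing coefficients are at most those of $X$. Under (ii), the fourth-moment inequality [16, Theorem 2.1] says that a sum of $q$ centered functions of these blocks, each bounded by 1, has fourth moment at most $C_0q^2$. The constant $C_0$ depends only on $\mathsf P$.

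This inequality applies to the estimates in step 1. The sum in the second condition equals the sum of $m\,y_\sigma$ over the blocks, plus a remainder. We apply the inequality to the first part for each of the at most $B$ plans. Given $X$ and the selected plan, the remainder is a sum of independent centered terms bounded by $2B^2$, so it obeys a bound of the same form. By Markov's inequality, each of these $O(B^2)$ deviations has probability $O(B^{12}/\ell_j^2)$. Thus
$$\mathsf P(\text{epoch }j\text{ is bad})=O(B^{14}/\ell_j^2).$$

Decomposing according to the first good epoch, we obtain
$$\mathsf E[T^*]\le\frac{L+B^3}{\rho'}+B+\sum_{j\ge0}\ell_{j+2}\,O(B^{14}/\ell_j^2)=\frac{L}{\rho'}+o(L),$$
because the series is $O(B^{29}/L)$. Letting $\rho'\uparrow\rho(\mathsf P)$ completes the proof. ∎

We next compare with the iid theory. Thickness is not required here.

**Corollary 1.** *Consider marginal hypotheses as in Section III.*

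*(a) Every stationary $\mathsf P$ with marginals $f_i$ has $\rho(\mathsf P)\ge\rho_0$. Under (ii), therefore, $\mathsf E[T^*]\lesssim L/\rho_0$.*

*(b) For independent iid sources, $\rho(\mathsf P)=\rho_0$ and $\mathsf E[T^*]\sim\mathcal J_{\mathsf P}\sim L/\rho_0$.*

*(c) Restrict the policy to plans of length one. Then $\mathsf E[T^*]\lesssim L/\rho_0$ for every source model, possibly nonstationary or reactive, for which there is a constant $C_0$ such that*
$$\mathsf E\Big|\sum_{t\le n}\big(\varphi(X(t))-f\varphi\big)\Big|^4\le C_0n^2$$
*for all sampling rules, all $n$, and all continuous $\varphi$ with $\|\varphi\|\le1$.*

*Proof.* (a) Use the one-step rule that samples each source $i$ independently with probability $(1-\epsilon)c_i^*$. Data processing gives $D_c(f,g)\ge(1-\epsilon)c_i^*D(f_i,g^{\{i\}})$. By (5), $\Gamma(v_\pi)\ge(1-\epsilon)\rho_0$.

(b) Let $\bar c_i$ be the expected frequency of source $i$ under a block rule. In (7), take $h_t$ to be $f$ with its $i$th factor replaced by a minimizer in the definition of $I_i$. This bounds the information against the opposite class by $\bar c_iI_i$. Taking $h_t=f$ shows that the information against the true class is zero. Hence $\Gamma(v_\pi)\le\min_i\bar c_iI_i/r_i\le\rho_0$. The rest follows from (a) and the lower bound recalled in Section III.

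(c) By the proof of (a) and Lemma 4(b), plans of length one suffice for every rate below $\rho_0$. For such plans $y_\sigma$ is continuous, and $z_t-y_\sigma(X(t))$ is a bounded martingale difference under any source model. The assumed bound and Burkholder's inequality then give the fourth-moment estimates in the proof of Theorem 3. The rest of that proof is unchanged. ∎

When there is no sampling constraint, the supremum in (6) can be evaluated.

**Corollary 2.** *Let $K=M$, let $\mathsf P$ be stationary, and let $F_\infty$ be the conditional law of $X(1)$ given $X_{-\infty:0}$. Then $\rho(\mathsf P)=\Gamma(v^*)$, where*
$$v^*(\psi)=\mathsf E\Big[\sup_{\mu>-\min\psi}\big\{F_\infty\log(\mu+\psi)+1-\mu\big\}\Big].$$

*Proof.* Let $c^{\rm all}$ put mass one on $[M]$. In (4), a score with $\chi_\psi=\mu-1$ satisfies $e^{\theta_{[M]}}\le\mu+\psi$, and equality is optimal. Thus $v^*(\psi)=\mathsf E V_\psi(F_\infty,c^{\rm all})$.

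By data processing, $V_\psi(F,c)\le V_\psi(F,c^{\rm all})$. By (4), the right side is convex and lower semicontinuous in $F$. Jensen's inequality then gives $v_\pi\le v^*$ for every $\pi$.

Conversely, let $\pi_m$ observe everything for $m-1$ steps and nothing at step $m$. Martingale convergence and Fatou's lemma give $\liminf_mv_{\pi_m}\ge v^*$ pointwise. Since the hypotheses are compact, $\Gamma$ is the supremum of $\Gamma_{\mathcal H}$ over finite $\mathcal H$. Hence $\liminf_m\Gamma(v_{\pi_m})\ge\Gamma(v^*)$. ∎

## VIII. Necessity of probabilistic sampling

In the iid model, deterministic rules can be optimal, because only the long-run frequencies matter. Under (1) this is no longer so.

**Theorem 4.** *Consider thick marginal hypotheses as in Section III and independent iid sources, and suppose $\sum_ic_i^*=K$. If policies in $\mathcal C(\alpha,\beta,K)$ satisfy $\mathsf E[T]\sim L/\rho_0$, then for every $i$,*
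$$\frac1T\sum_{t\le T}(c_{i,t}-c_i^*)^2\to0\quad\text{in probability}.$$
*In particular, no policy with a deterministic sampling rule is optimal if some $c_i^*<1$.*

*Proof.* Theorem 1 and the assumption on $\mathsf E[T]$ give $T/L\to1/\rho_0$ in probability. Also, $\mathsf P(\Delta=A)\to1$. Put
$$\bar c_i:=\frac1T\sum_{t\le T}c_{i,t},\qquad W_i:=\frac1T\sum_{t\le T}(c_{i,t}-\bar c_i)^2.$$

Fix $i$, and let $g$ attain $I_i$. Choose a Borel set $E$ with $d_i:=f_i(E)-g(E)>0$. Let $\varphi:=\mathbf 1_E-g(E)$ and $\zeta_t:=d_i(c_{i,t}-\bar c_i)/2$. Let $h_t$ be $f$ with its $i$th factor replaced by $(1+\zeta_t\varphi)g$.

Since $\sum_{t\le T}\zeta_t=0$, the average of the $h_t$ has $i$th marginal $g$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we get
$$\frac1T\sum_{t\le T}D_{c_t}(f,h_t)\le\frac1T\sum_{t\le T}c_{i,t}\big(I_i-\zeta_td_i+\zeta_t^2\big)\le\bar c_iI_i-\frac{d_i^2}4W_i .$$
By (7) and Proposition 2, the right side is at least $r_iL/T-o_P(1)=c_i^*I_i-o_P(1)$. Therefore
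$$\bar c_i-c_i^*\ge\frac{d_i^2}{4I_i}W_i-o_P(1).$$

On the other hand, $|R(t)|-\sum_ic_{i,t}$ is a bounded martingale difference. So (2) gives $\sum_i(\bar c_i-c_i^*)\le o_P(1)$. The two bounds force $W_i\to0$ and $\bar c_i\to c_i^*$ in probability. ∎

## IX. Conclusion

For hypotheses about time-averaged laws, randomized sampling gives error control without any assumption on dependence or stationarity. For independent iid sources this has no first-order cost. For thick hypotheses and stationary sources satisfying (i)–(iii), the optimal rate is (6), and one policy attains it without knowing the dependence.

Several questions remain. Formula (6) involves a supremum over block lengths, and we do not know a one-step expression for general $K<M$. The policy searches over an enumeration of plans and is not designed to be computationally practical. Finally, (2) permits short periods of full observation, which both the policy and the proof of Lemma 3 use. We have not determined the optimal rate for dependent sources under the instantaneous constraint $|R(n)|\le K$.

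## Appendix A

*Proof of Lemma 1.* The Donsker–Varadhan formula, in its linear form, gives
$$D_c(F,g)=\sup_\theta\sum_Sc(S)\big(F\theta_S-ge^{\theta_S}+1\big).\tag{10}$$
After adding $g\psi$, the expression under the supremum is affine and continuous in $g$, and concave and continuous in $\theta$. Since $\mathcal P$ is compact and convex, Sion's minimax theorem lets us minimize over $g$ first. This yields (4).

For (5), fix $\theta$ and take $\psi=\sum_Sc(S)e^{\theta_S}-1$, so that $\chi_\psi(c,\theta)=0$. By (4), $V_\psi(F,c)-g\psi$ is at least the sum in (10).

It remains to bound the scores. Let $\theta$ attain (4) to within $\epsilon/3\le1$, and set $Z:=\max_x\sum_Sc(S)e^{\theta_S(x)}$. Jensen's inequality and $\chi_\psi\ge Z-1-\|\psi\|$ give
$$-\|\psi\|-1\le\log Z-Z+1+\|\psi\| .$$
Since $\log Z\le Z/2$, it follows that $Z\le4\|\psi\|+4$.

Clipping $\theta$ to $[-Q,Q]$ raises $\chi_\psi$ by at most $e^{-Q}$. It lowers the first term of (4) by at most $Ze^{-Q}$, because $(x-Q)_+\le e^{x-Q}$. So for a $Q$ that depends only on $\|\psi\|$ and $\epsilon$, some element of $\Theta_{Q+1}$ is $\epsilon$-optimal. Choosing the first such element in an enumeration defines a Borel map. ∎

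*Proof of Lemma 4.* (a) Under a law $\nu$ of $X_{1:m}$, the vector in question is
$$\sum_{S_1,\dots,S_m}\int\prod_{t\le m}c_t(S_t)\sum_{t\le m}z_t\;d\nu .$$
For fixed $S_1,\dots,S_{t-1}$, the choices $c_t$ and $\theta_t^\psi$ are Borel functions of the coordinates observed so far. The partitions generate the Borel sets. So we can approximate $c_t$ in $\nu$-probability by rational probability vectors that depend only on the cells of those coordinates. Likewise, the countably valued map $\theta_t^\psi$ agrees, with probability tending to one, with a $\Theta_Q$-valued function of the cells. Since $\chi_\psi$ is continuous in $c$ and the integrands are uniformly bounded, the integrals converge.

(b) The difference $v_\pi(\psi)-g\psi$ is continuous in $\psi$ and in $g$. By density of $\mathcal D$ and compactness of the hypotheses, $\Gamma_{\mathcal H}(v_\pi)>\rho'$ for some finite $\mathcal H\subset\mathcal D$. Lemma 1 gives a strategy with block rule $\pi$ and $u_\sigma\ge v_\pi-\epsilon$ on $\mathcal H$. Now apply (a). ∎

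## Appendix B

*Proof of Lemma 2.* We may assume $\epsilon\le1/2$, and it suffices to prove (8) with $5\epsilon$ in place of $\epsilon$. Write $x:=\mathcal I_{\mathcal H}(\hat v_n,\Psi)$, with $\mathcal H$ to be chosen below.

*Step 1: a crude map.* Take $h_0$ interior to $\Psi$. For small $\eta_0>0$, the law $\gamma_0(F,c):=(1-\eta_0)h_0+\eta_0F$ belongs to $\Psi$ for all $F$, and so do all averages of such laws. Moreover, $D_c(F,\gamma_0)\le x_0:=\log(1/\eta_0)$. This map handles every sequence with $x\ge x_0$.

*Step 2: reduction to finitely many moments.* Fix $g\in\Psi$. By thickness and the compactness of $\mathcal P$, there are $\eta,\eta'\in(0,\epsilon]$, a law $h$, and a neighborhood $U$ of $g$ such that
$$(1-\eta')\big[(1-\eta)g'+\eta h\big]+\eta'F\in\Psi\quad\text{for all }g'\in U,\ F\in\mathcal P.\tag{11}$$
We may take $U$ to be a box defined by the integrals of finitely many continuous functions bounded by 1. Finitely many of the boxes of half the width cover $\Psi$.

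We thus obtain a vector $\varphi=(\varphi_1,\dots,\varphi_d)$ of such functions, a number $w>0$, and finitely many triples $(\eta,\eta',h)$ with the following property. For every $g\in\Psi$, one of the triples satisfies (11) for all $g'$ with $\|g'\varphi-g\varphi\|\le w$.

*Step 3: the maps.* Let $Q:=(x_0+3)/w$. Let $\mathcal N$ be a finite $\epsilon$-net, in the $\ell^1$ norm, of the $\ell^1$ ball of radius $Q$ in $\mathbb R^d$. Put $\mathcal H:=\{\lambda\cdot\varphi:\lambda\in\mathcal N\}$.

By (10), $D_c(F,g)$ is jointly lower semicontinuous. Minimizing such a function over a compact metric factor admits a Borel minimizer [17, Proposition 7.33]. Let $G_\lambda(F,c)$ be one for $V_{\lambda\cdot\varphi}(F,c)$. For each triple, and each $\mu$ in a finite $\ell^1$ net of mesh $\epsilon/(4Q)$ of the probability vectors on $\mathcal N$, define
$$\gamma(F,c):=(1-\eta')\Big[(1-\eta)\sum_\lambda\mu(\lambda)G_\lambda(F,c)+\eta h\Big]+\eta'F .$$
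Together with $\gamma_0$, these are the required maps. Each dominates a fixed positive multiple of $F$.

*Step 4: choosing a map in hindsight.* Fix a sequence with $x<x_0$, and let $g\in\Psi$ attain the minimum that defines $x$. For $\lambda\in\mathcal N$, set
$$d(\lambda):=\frac1n\sum_{t\le n}D_{c_t}\big(F_t,G_\lambda(F_t,c_t)\big),\qquad e(\lambda):=\frac1n\sum_{t\le n}G_\lambda(F_t,c_t)\varphi-g\varphi .$$
Then $0\le d(\lambda)\le2Q$ and $\|e(\lambda)\|\le2$. Also,
$$d(\lambda)+\lambda\cdot e(\lambda)=\hat v_n(\lambda\cdot\varphi)-g(\lambda\cdot\varphi)\le x .$$
Hence every $\lambda'$ in the ball satisfies $\min_{\lambda\in\mathcal N}\{d(\lambda)+\lambda'\cdot e(\lambda)\}\le x+2\epsilon$. By the minimax theorem, some probability vector $\mu$ satisfies
$$\sum_\lambda\mu(\lambda)d(\lambda)+Q\Big\|\sum_\lambda\mu(\lambda)e(\lambda)\Big\|\le x+2\epsilon .$$
The left side is $4Q$-Lipschitz in $\mu$, so a point $\mu$ of the net satisfies this inequality with $x+3\epsilon$ on the right.

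It follows that $\|\sum_\lambda\mu(\lambda)e(\lambda)\|\le w$. For this $\mu$ and the triple assigned to $g$, (11) gives the first part of (8). By convexity of the divergence in its second argument, the average divergence is at most
$$\sum_\lambda\mu(\lambda)d(\lambda)-\log(1-\eta)\le x+5\epsilon.\qquad∎$$

## Appendix C

*Proof of Lemma 3.* We may assume $\rho:=\rho(\mathsf P)<\infty$. Fix $\epsilon'>0$. Use Lemma 1 to choose $\epsilon'$-optimal scores $\theta_t^\psi\in\Theta_Q$ for $(F_t,c_t)$ and $\psi\in\mathcal H$, and form the vectors $z_t$ as in Section VI. Let $Q'$ bound the coordinates of $z_t$ for all strategies with scores in $\Theta_Q$. By Doob's inequality, with probability tending to one,
$$n\hat v_n(\psi)\le\sum_{t\le n}z_t(\psi)+\epsilon'n+\epsilon'L\quad\text{for all }n\le CL,\ \psi\in\mathcal H.\tag{12}$$
This and the later probability estimates are uniform over sampling rules.

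*Step 1: the achievable set.* Let $\mathcal W$ be the closure of the set of vectors that lie coordinatewise below $(u_\sigma,-\kappa_\sigma)$ for some plan $\sigma$ with these $\mathcal H$ and $Q$. Plans can be concatenated and $\mathsf P$ is stationary, so $\mathcal W$ is convex. We claim that
$$\Gamma_{\mathcal H}(u)\le\rho+C_1(\kappa-K)_+\quad\text{for }(u,-\kappa)\in\mathcal W,\tag{13}$$
where $C_1:=2\bar r\max_{\psi\in\mathcal H}\|\psi\|/K$.

By monotonicity and continuity, it is enough to check this for a plan $\sigma$. If $\kappa_\sigma<K$, it is (9). Otherwise, use $\sigma$ for a rational fraction $q<K/\kappa_\sigma$ of the time, and stay idle with zero scores for the rest. An idle step gives $z_t(\psi)=\min\psi$, so $u_\sigma(\psi)$ drops by at most $2(1-q)\|\psi\|$. Apply (9) and let $q\uparrow K/\kappa_\sigma$.

*Step 2: knowing the past is worth little.* Fix a probability vector $w$ on the coordinates of $z_t$, and let $\omega(w):=\sup_{y\in\mathcal W}w\cdot y$. For a law $\nu$ on $\mathbb X^N$, let $\mathrm{val}(\nu)$ be the supremum of $\mathsf E_\nu\sum_{t\le N}w\cdot z_t$ over plans of length $N$ with scores in $\Theta_Q$. This is a countable supremum, so it is measurable. It is $2NQ'$-Lipschitz in total variation. By Lemma 4(a), it also bounds the value of every strategy with such scores.

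Let $\nu_s$ be the conditional law of $X_{s+1:s+N}$ given $X_{-\infty:s}$, and let $\nu'_s$ be its conditional law given $X_{s-m+1:s}$. Consider the strategy that observes everything for $m$ steps with zero scores, and then runs the first plan that is nearly optimal for $\nu'_m$. Its total value is at least $\mathsf E\,\mathrm{val}(\nu'_m)-mQ'$, up to an arbitrarily small error. By Lemma 4(a), that value is at most $(m+N)\omega(w)$. Using $|\omega(w)|\le Q'$ and stationarity, we get
$$\frac1N\mathsf E\,\mathrm{val}(\nu_0)\le\omega(w)+2Q'\Big(\frac mN+\delta(m)\Big).$$
By (iii), we can fix $m$ and then $N$ so that the last term is at most $\epsilon'/(2C)$.

*Step 3: concentration.* Condition on $X_{-\infty:s}$ and $R(1),\dots,R(s)$. The next $N$ data vectors have law $\nu_s$, and the continuation of our sampling rule and scores is a strategy. So the conditional mean of $\sum_{t=s+1}^{s+N}w\cdot z_t$ is at most $\mathrm{val}(\nu_s)$.

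The sequence $(\mathrm{val}(\nu_{jN}))_{j\ge0}$ does not depend on the sampling rule. It is bounded and stationary, and it is ergodic by (ii). Apply the ergodic theorem to this sequence, and Doob's inequality to the block sums centered at their conditional means. With probability tending to one,
$$\sum_{t\le n}w\cdot z_t\le n\,\omega(w)+\epsilon'L\quad\text{for all }n\le CL .$$
Both sides are $CLQ'$-Lipschitz in $w$ for the $\ell^1$ norm. Using a finite net, we obtain the same bound for all $w$ simultaneously, with $2\epsilon'L$ in place of $\epsilon'L$.

The set $\mathcal W$ is closed, convex, and stable under decreasing any coordinate. The separation theorem therefore gives
$$\frac1n\sum_{t\le n}z_t-\frac{2\epsilon'L}n\mathbf 1\in\mathcal W\quad\text{for all }n\le CL.$$
If $\sum_{t\le n}|R(t)|\le Kn$, then (12) and (13) yield
$$n\Gamma_{\mathcal H}(\hat v_n)\le n\rho+\big(2C_1+\bar r(3+C)\big)\epsilon'L .$$
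Since $C_1$ does not depend on $\epsilon'$, the lemma follows. ∎

## Appendix D

*Proof of Proposition 1.* The hypotheses are thick and (i)–(iii) hold, so $\mathcal J_{\mathsf P}\sim L/\rho(\mathsf P)$. The case $p=1/2$ follows from Corollary 1(b) with $I_i=\frac12|\log(\xi(2-\xi))|$.

*Upper bound on $\rho$.* Fix a block rule with $\kappa_\pi<K$, and a source $i$ whose expected sampling frequency is at most $\kappa$. Taking $h_t=F_t$ in (7) shows that $\mathcal I(v_\pi,\Psi_i^1)=0$.

Next let $h_t$ be the image of $F_t$ under the channel that turns a 1 in coordinate $i$ into a 0 with probability $1-\xi$. Then $\mathsf Eh_t$ has $i$th mean $\xi/2$, and
$$D_{c_t}(F_t,h_t)\le c_{i,t}\,F_t(x_i=1)\,|\log\xi| .$$
By (7),
$$\Gamma(v_\pi)\le|\log\xi|\cdot\frac1m\sum_{t\le m}\mathsf P\big(i\in R(t),\,X_i(t)=1\big)\le\kappa|\log\xi| .$$
If the rule ignores the observed values, then $R(t)$ is independent of $X_i(t)$, and the bound improves to $\kappa|\log\xi|/2$.

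*Lower bound on $\rho$.* Fix $q\in(0,2\kappa)$. Observe all sources at time 1. At times $2,\dots,m$, sample source $i$ with probability $q$ if $X_i(1)=1$, and never otherwise. For large $m$ this rule has $\kappa_\pi<K$.

We bound $v_\pi(\psi)$ for $\psi(x):=qx_i/\xi$ by choosing scores in (4). When $t\ge2$ and $X_i(1)=1$, let $\theta_S=0$ for $i\notin S$. For $i\in S$, let $\theta_S(x)=|\log\xi|$ if $x_i=1$, and $\theta_S(x)=-Q$ if $x_i=0$. Then $\chi_\psi=-q+qe^{-Q}$. In all other cases take $\theta=0$, for which $\chi_\psi=0$.

As $p\downarrow0$, the probability that $X_i$ is constant over the block tends to one. Hence
$$\liminf_{p\downarrow0}v_\pi(\psi)\ge\Big(1-\frac1m\Big)\frac q2\big(|\log\xi|+1-e^{-Q}\big).$$
On $\Psi_i^0$ we have $g\psi\le q/2$, and the argument applies to every $i$. Letting $m,Q\to\infty$ and $q\uparrow2\kappa$ gives $\liminf_{p\downarrow0}\rho(\mathsf P)\ge\kappa|\log\xi|$. ∎

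## References

[1] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, pp. 755–770, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection with sampling constraints," arXiv:2111.09989.

[5] A. Tsopelakos and G. Fellouris, "Asymptotically optimal sequential anomaly identification with ordering sampling rules," arXiv:2309.14528.

[6] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[7] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Sequential Anal.*, vol. 34, 2015.

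[8] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

[10] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro, "Anytime-valid off-policy inference for contextual bandits," *ACM/IMS J. Data Sci.*, vol. 1, 2024.

[11] T. Fiez, H. Nassif, Y.-C. Chen, S. Gamez, and L. Jain, "Best of three worlds: Adaptive experimentation for digital marketing in practice," in *Proc. ACM Web Conference*, 2024, arXiv:2402.10870.

[12] L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven, "Best arm identification for bandits with shifting means," arXiv:2610.10488, 2026.

[13] Y. Abbasi-Yadkori, P. L. Bartlett, V. Gabillon, A. Malek, and M. Valko, "Best of both worlds: Stochastic & adversarial best-arm identification," in *Proc. COLT*, 2018.

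[14] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *Proc. COLT*, 2010.

[15] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, pp. 705–750, 1963.

[16] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[17] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
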